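\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\PP}{\mathbb P}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf The Worst-Case Error of Gaussian Toeplitz Multipliers for Every Rank and Oversampling, up to Polynomial Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random Toeplitz multipliers are cheap, and in the tests of Pan and Qian they supported low-rank approximation as well as dense random multipliers did. We determine their worst-case error, up to a factor polynomial in the dimension, for every rank and every amount of oversampling. We assume that the defining entries are independent and have bounded densities and second moments, as in the Gaussian and uniform cases. For an $n\times l$ multiplier and a target rank $\rho\le l<n$, the median ratio of the spectral error norm to the optimal rank-$\rho$ error norm has worst-case value
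$$n^{\pm O(1)}\exp\Big(\frac12\int_{l-\rho}^{l+\rho}\ln\cot\frac{\pi\tau}{2(n+l)}\,d\tau\Big).$$
This is superpolynomial already for rank $\ln^2n$ and $0.99n$ columns. We extend the law to the power transform and to multipliers made of $d$ independent Toeplitz blocks, a family that ranges from one Toeplitz matrix to a dense random matrix. For $l\le n^{1-\epsilon}$, a polynomial error ratio in this family requires order of $n\rho$ random parameters.
\end{abstract}

\paragraph{\bf 2020 Math. Subject Classification:} 15B52, 15B05, 15A12, 65F55

\paragraph{\bf Key Words:} Random multipliers, Toeplitz matrices, Low-rank approximation, Oversampling, Lower bounds

\section{Introduction}\label{sintro}

If a matrix $A$ has numerical rank $\rho$ and $H$ is a Gaussian random matrix with $l\ge\rho$ columns, then the range of $AH$ is likely to approximate the leading singular space of $A$ \cite{HMT11}, \cite{PQ12}. Pan and Qian observed the same behavior for random Toeplitz multipliers. They conjectured it for further classes of multipliers having far fewer random parameters than entries \cite[Section 5.1, Remark 5.3, Table 7.3]{PQ12}.

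We find how far the guarantee for dense Gaussian multipliers extends to Toeplitz multipliers. In the worst case the loss is exponential in $\rho$, and our upper and lower bounds on it agree up to a polynomial factor. We then measure the effect of three remedies: oversampling, the power transform, and the use of several independent Toeplitz blocks.

\subsection{Low-rank approximation with a Toeplitz multiplier}\label{sone}

Let $A$ have $n$ columns, and let $\sigma_j(A)$ be its $j$th largest singular value. Let $H$ be a random $n\times l$ matrix, $\rho\le l<n$, and let $P$ be the orthogonal projector onto the range of $AH$. The {\em worst-case error ratio} of $H$ is the supremum, over all fixed inputs $A$, of the median of $\|A-PA\|/\sigma_{\rho+1}(A)$. For a dense Gaussian multiplier it is at most polynomial in $n$.

For $0\le r\le k\le m$ write
\begin{equation}\label{eqphi}
\Phi(m,k,r)=\exp\Big(\frac12\int_{k-r}^{k+r}\ln\cot\frac{\pi\tau}{4m}\,d\tau\Big).
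\end{equation}
Suppose that $H$ is a Toeplitz matrix whose defining entries are independent and have densities and second moments at most $1$. We prove that its worst-case error ratio is
\begin{equation}\label{eqone}
n^{\pm O(1)}\,\Phi\Big(\frac{n+l}2,\,l,\,\rho\Big),
\end{equation}
with absolute constants in the exponent (see Theorem \ref{thmain}). For $\rho=o(l)$ the second factor equals
$$\Big(\cot\frac{\pi l}{2(n+l)}\Big)^{(1+o(1))\rho}.$$
It is at least $\exp(\pi\epsilon\rho/4)$ whenever $l\le(1-\epsilon)n$. Hence, as soon as $\rho/\ln n\to\infty$, a polynomial error ratio requires $n-o(n)$ columns, whereas $\rho$ dense Gaussian columns suffice. We do not optimize the polynomial factors, and so (\ref{eqone}) is of interest where $\Phi$ is superpolynomial.

This does not conflict with the tests of \cite{PQ12}, whose inputs have random singular vectors. If the right singular vectors are Haar distributed, then the error has the same distribution for all $n\times l$ multipliers of full rank.

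\subsection{More random parameters and the power transform}\label{smany}

Now let $H=(T_1~|~\dots~|~T_d)$ consist of $d$ independent $n\times k$ Toeplitz blocks of the above kind, so that $l=dk$. This multiplier has $d(n+k-1)$ random parameters. It is a Toeplitz matrix for $d=1$ and has independent entries for $d=l$. We prove that its worst-case error ratio is
\begin{equation}\label{eqmany}
n^{\pm O(1)}\,\Phi\Big(\frac{n+k}{d+1},\,k,\,\Big\lceil\frac\rho d\Big\rceil\Big),
\end{equation}
uniformly in all parameters. For $l\le n/2$ this is polynomial in $n$ if and only if $d=\Omega(\rho\ln(n/l)/\ln n)$. For $l\le n^{1-\epsilon}$ and a fixed $\epsilon>0$, one therefore needs $\Omega(n\rho)$ random parameters, the same order as in a dense $n\times\rho$ multiplier. The power transform $A\mapsto(AA^T)^sA$ of \cite[Remark 5.6]{PQ12} replaces (\ref{eqmany}) by its root of order $2s+1$, up to a constant factor.

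The sharp law needs entries with densities. For arbitrary entries, such as $\pm1$, we give a weaker supplement: an explicit projector $A$ of odd rank $\rho$ and a bound on $\sigma_\rho(AH)/\|H\|$ that holds for every $H$ with $d$ Toeplitz blocks. For $l\le(1-\epsilon)n$ the bound is exponentially small in $\rho/d$ (see Theorem \ref{thall}).

\subsection{Related work}\label{srel}

Dense Gaussian multipliers and subsampled randomized transforms are analyzed in \cite{HMT11} and \cite{T11}. The paper \cite{PQY15} extends the latter analysis to a circulant matrix followed by a random choice of columns. Circulant and Toeplitz matrices combined with a random diagonal matrix of signs are studied in \cite{HV11} and \cite{FL17}. These additional random factors destroy the Toeplitz structure, and our lower bounds do not apply to such products.

The closest negative results are in \cite{PQY15} and \cite{PZ17}. They show that one-sided circulant multipliers do not stabilize Gaussian elimination with no pivoting applied to the Fourier matrix. The argument diagonalizes the multiplier and uses the ill conditioning of Fourier submatrices \cite{P16}. It gives no matching upper bound, and it does not apply to Toeplitz matrices with independent diagonals, which have no common eigenbasis.

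The conditioning of Fourier submatrices is studied further in \cite{DN15}, \cite{M15}, \cite{B22} and \cite{SU26}. The function $\Phi$ belongs to that subject. For $r\ll k$ it gives Slepian's rate \cite{S78} (see \cite[Remark 4]{B22}), and the case $r=k$ corresponds to the square contiguous submatrices, whose rate was found by Shah and Urschel \cite{SU26}. We prove the deterministic estimate of this type that we need, but it is only a tool here. Our contribution is the two-sided reduction of the random multiplier problem to it, with the Fourier order $(n+k)/(d+1)$.

We borrow several ideas: the kernel structure and Bezoutians of Hankel matrices \cite{HR84}, diagonal scaling \cite{D82}, rows of maximal volume \cite{GTZ97}, constrained equilibrium measures \cite{R96}, a subordination theorem of Suffridge \cite{S70}, and the displacement bound of \cite{BT17}.

\subsection{Organization of the paper}\label{sorg}

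Section \ref{sdef} contains definitions and basic estimates. In Section \ref{sconv} we find how fast the singular values of a convolution matrix can decay. In Section \ref{shank} we prove that a square matrix made of independent random Hankel blocks is likely to be well conditioned. In Section \ref{sprod} we combine these results and estimate the smallest singular value of a randomized product from both sides. Section \ref{slra} covers low-rank approximation. The Appendix proves a lemma on roots of unity and can be read separately.

\section{Some definitions and basic results}\label{sdef}

Inputs and multipliers are real, but auxiliary polynomials can be complex. The letter $c$ denotes positive absolute constants, not always the same.

\subsection{Matrices and polynomials}

$\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $M^+$ is the Moore--Penrose pseudo-inverse, and $\kappa(M)=\|M\|\,\|M^+\|$.

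$\PP_j$ is the space of polynomials of degree less than $j$. We identify a polynomial with its coefficient vector. $\Omega_N$ is the set of the $N$th roots of unity. For $f\in\PP_N$ we have
\begin{equation}\label{eqpars}
\|f\|^2=\frac1N\sum_{z\in\Omega_N}|f(z)|^2,\qquad \max_{|z|=1}|f(z)|\le\sqrt N\,\|f\|.
\end{equation}
The {\em convolution matrix} $C_k(q)$ of a polynomial $q$ represents the map $x\mapsto qx$ on $\PP_k$. It satisfies $\|C_k(q)\|\le\sqrt k\,\|q\|$.

\subsection{Multipliers with Toeplitz blocks}

\begin{definition}\label{defmult}
Let $l=dk<n$. A {\em random $d$-fold Toeplitz multiplier} is an $n\times l$ matrix $H=(T_1~|~\dots~|~T_d)$ with $n\times k$ Toeplitz blocks, whose $d(n+k-1)$ defining entries are independent, each having a density bounded by $1$ and a second moment at most $1$.
\end{definition}

This covers standard Gaussian entries and entries uniform on $[-1,1]$, which were used in the tests of \cite{PQ12}. For a target rank $\rho$, $1\le\rho\le l$, write
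\begin{equation}\label{eqpar}
r=\Big\lceil\frac\rho d\Big\rceil,\qquad m=\frac{n+k}{d+1},\qquad h=m-k=\frac{n-l}{d+1},\qquad \Phi=\Phi(m,k,r).
\end{equation}

Reversing the columns of each block changes neither the range of $H$ nor the singular values of any product $AH$. In Sections \ref{sdef}, \ref{shank} and \ref{sprod} we therefore take Hankel blocks $T_i=(t_{i,a+b})$, $0\le a<n$, $0\le b<k$. Define linear functionals $L_i$ on polynomials by $L_i(z^j)=t_{ij}$ for $j\le n+k-2$ and $L_i(z^j)=0$ otherwise. Then
\begin{equation}\label{eqform}
y^THx=\sum_{i=1}^dL_i(yx_i)\quad{\rm for}~y\in\PP_n,~x=(x_1,\dots,x_d)\in\PP_k^d.
\end{equation}
We write $\partial_{ij}=\partial/\partial t_{ij}$. Thus $y^T(\partial_{ij}H)x$ is the coefficient of $z^j$ in $yx_i$.

If $h$ is an integer, then $n=dm+h$, and the same random entries define a {\em square} $dm\times dm$ matrix $G$ by
\begin{equation}\label{eqg}
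y^TGx=\sum_{i=1}^dL_i(yx_i)\quad{\rm for}~y\in\PP_{dm},~x\in\PP_m^d.
\end{equation}
If $t_{i,im-1}=1$ for all $i$ and the other entries vanish, then $G$ is a permutation matrix. Hence $G$ is nonsingular with probability $1$. The first $dm$ rows of $H$ form $l$ columns of $G$, and so
\begin{equation}\label{eqhg}
\|H^+\|\le\|G^{-1}\|.
\end{equation}

\subsection{The function $\Phi$}

Write $a=\pi k/(2m)$. Pairing the points $k\pm\tau$ in (\ref{eqphi}) gives
\begin{equation}\label{eqphi2}
\ln\Phi(m,k,r)=\int_0^r\artanh\frac{\cos a}{\cos(\pi\tau/(2m))}\,d\tau .
\end{equation}

\begin{fact}\label{faphi}
Let $0\le r\le k\le m$ and $k\ge1$.

(i) $\cot^r(a/2)\le\Phi\le(2m/k)^r$, and $\cot(a/2)\ge\max\{m/k,\,e^{\pi(m-k)/(2m)}\}$. For $m=k$ we have $\Phi=1$.

(ii) $\ln\Phi=(1+O(r^2/k^2))\,r\ln\cot(a/2)$ for $r\le k/2$.

(iii) Changing $m$ by at most $1$, or $r$ by at most $4$, within the above range changes $\ln\Phi$ by $O(\ln(2m))$.
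\end{fact}

\begin{proof}
(i) The integrand in (\ref{eqphi2}) is at least $\artanh\cos a=\ln\cot(a/2)$ and vanishes for $m=k$. Furthermore $\tan(\pi x/4)\le x$ on $[0,1]$, and $\artanh\sin x\ge x$ on $[0,\pi/2)$. For the upper bound substitute $\cot x\le1/x$ into (\ref{eqphi}), and note that the mean of $\ln(k/\tau)$ over $[k-r,k+r]$ is at most $1-\ln2$.

(ii) Let $x$ be the argument of $\artanh$ in (\ref{eqphi2}). Over the range of integration $\ln x$ changes by $O(a^2r^2/k^2)$. The derivative of $\ln\artanh x$ with respect to $\ln x$ is at most $1/(1-x^2)=O(a^{-2})$.

(iii) The integral of $|\ln\cot(\pi\tau/(4m))|$ over a subinterval of $[0,2m]$ of length at most $4$ is $O(\ln(2m))$. Also $\sin\pi x\ge\pi x(1-x)$ on $[0,1]$, and therefore
$$0\le\frac{\partial\ln\Phi}{\partial m}\le\int_0^{2k}\frac{d\tau}{2m-\tau}=\ln\frac m{m-k}.$$
It remains to integrate over an interval of length at most $1$.
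\end{proof}

\subsection{Rational functions of the random entries}

Fix $\delta$ with $0<\delta\le1/2$. We write $X\lesssim Y$ if $X\le(n/\delta)^cY$, and we call such a bound {\em likely} if it holds with probability at least $1-\delta$. Dividing $\delta$ by a constant only changes $c$. Hence any bounded number of likely bounds are likely to hold together.

\begin{lemma}\label{lerat}
Fix at most $4n^3$ rational functions $F$ of the entries $t_{ij}$, with complex coefficients and with numerators and denominators of degrees at most $2n$. Then it is likely that $|t_{ij}|\lesssim1$ and $|\partial_{ij}F|\lesssim|F|$ simultaneously for all $i$, $j$ and $F$.
\end{lemma}

\begin{proof}
There are at most $2n^2$ entries, and Markov's inequality gives the first bound. Now fix $F$ and all entries except $t=t_{ij}$. If $F$ vanishes identically in $t$, there is nothing to prove. Otherwise $\partial_{ij}F/F$ is a sum of at most $4n$ terms $\pm1/(t-\alpha)$. With probability at least $1-8n\epsilon$ all the distances $|t-\alpha|$ exceed $\epsilon$, and then $|\partial_{ij}F|\le4n|F|/\epsilon$. Take $\epsilon=\delta/(128n^6)$ and apply the union bound.
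\end{proof}

\section{Singular values of convolution matrices}\label{sconv}

In this section $1\le r\le k<m$ are any integers, $h=m-k$, and $\Phi=\Phi(m,k,r)$. For $J\subset\Omega_m$ and $\zeta\in\Omega_m$ write
$$\Pi_J(\zeta)=\prod_{z\in J,\ z\ne\zeta}|\zeta-z|.$$
We prove the following lemma in the Appendix.

\begin{lemma}\label{leroots}
(i) Every set $S\subset\Omega_m$ of $r$ points lies in a set $J\subset\Omega_m$ of $k$ points such that $\Pi_J(\zeta)\le m^c\,\Phi\,\Pi_J(\zeta')$ for all $\zeta,\zeta'\in\Omega_m$.

(ii) If $r$ is odd and $S$ consists of the $r$ points of $\Omega_m$ nearest to $1$, then $S$ lies in a set $J\subset\Omega_m$ of $k$ points such that $\Pi_J(\zeta)\ge m^{-c}\,\Phi\,\Pi_J(1)$ for all $\zeta\in J\setminus S$.
\end{lemma}

\begin{theorem}\label{thconv}
(i) $\sigma_r(C_k(q))\ge m^{-c}\|q\|/\Phi$ for every $q\in\PP_h$.

(ii) There is a real $q\in\PP_h$ with $\|q\|=1$ such that $|q(\zeta)|\le m^c/\Phi$ at all but at most $r-1$ points $\zeta\in\Omega_m$. It satisfies $\sigma_r(C_k(q))\le m^c/\Phi$.
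\end{theorem}

\begin{proof}
(i) Write $\sigma=\sigma_r(C_k(q))$, and choose $\zeta_0\in\Omega_m$ with $|q(\zeta_0)|\ge\|q\|$. Let $E$ be the matrix of the map $x\mapsto(q(\zeta)x(\zeta))_{\zeta\in\Omega_m\setminus\{\zeta_0\}}$ on $\PP_k$. By (\ref{eqpars}), $E=E_0+E_1$ where $\rank(E_0)\le r-1$ and $\|E_1\|\le\sqrt m\,\sigma$.

Among the rows of $E_0$ choose a basis of maximal volume for its row space. By Cramer's rule, every row of $E_0$ is a combination of these rows with coefficients of modulus at most $1$. Let $S'\subset\Omega_m\setminus\{\zeta_0\}$ be a set of $r-1$ points that includes the indices of the chosen rows. If $x\in\PP_k$ vanishes on $S'$, then
$$|q(\zeta)x(\zeta)|\le r\sqrt m\,\sigma\|x\|\quad{\rm for~all}~\zeta\in\Omega_m\setminus\{\zeta_0\}.$$
Since $\deg(qx)\le m-2$, we have $\sum_{\zeta\in\Omega_m}\zeta q(\zeta)x(\zeta)=0$. Consequently
\begin{equation}\label{eqpeak}
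\|q\|\,|x(\zeta_0)|\le m^{5/2}\sigma\|x\|.
\end{equation}

Apply part (i) of Lemma \ref{leroots} to $S=S'\cup\{\zeta_0\}$, and let $x\in\PP_k$ be the monic polynomial with the zero set $J\setminus\{\zeta_0\}$. Then $|x(\zeta_0)|=\Pi_J(\zeta_0)$, and $|x(\zeta)|\le m\,\Pi_J(\zeta)$ on $\Omega_m$. Hence $\|x\|\le m^c\,\Phi\,|x(\zeta_0)|$. Substitute this into (\ref{eqpeak}).

(ii) For $r\le3$ take $q=1$ and recall that $\Phi\le(2m)^3$. Otherwise let $r'$ be the odd one of the integers $r-3$ and $r-4$. Apply part (ii) of Lemma \ref{leroots} with $r'$ in place of $r$. By Fact \ref{faphi} this changes $\Phi$ by a factor of at most $m^c$.

Fix $\zeta_*\in\Omega_m\setminus J$, and let $\tilde q$ be the monic polynomial of degree $h-1$ with the zero set $\Omega_m\setminus(J\cup\{\zeta_*\})$. For $\zeta\in J$ we have
$$|\tilde q(\zeta)|=\frac m{|\zeta-\zeta_*|\,\Pi_J(\zeta)}.$$
Therefore $|\tilde q(\zeta)|\le m^c|\tilde q(1)|/\Phi\le m^{c+1}\|\tilde q\|/\Phi$ on $\Omega_m\setminus(S\cup\{\zeta_*\})$.

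The real or the imaginary part of the coefficient vector of $\tilde q$ has norm at least $\|\tilde q\|/\sqrt2$. Normalize that part to obtain $q$. Since $S$ is closed under conjugation, the claimed bound holds outside the set $S\cup\{\zeta_*,\bar\zeta_*\}$, which has at most $r-1$ points. Finally, (\ref{eqpars}) gives $\|qx\|\le m^c\|x\|/\Phi$ for all $x\in\PP_k$ vanishing at the exceptional points. These polynomials form a subspace of codimension at most $r-1$.
\end{proof}

\section{Conditioning of square matrices with random Hankel blocks}\label{shank}

Next we bound the inverse of the matrix $G$. We first find a weight for which $G$ is well conditioned in weighted norms. Then we use the shift structure to show that the weight is polynomially bounded.

\begin{theorem}\label{thg}
Suppose that $h$ in (\ref{eqpar}) is an integer. Then it is likely that $\|G^{-1}\|\lesssim1$.
\end{theorem}

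\begin{proof}
Write $N=(d+1)m=n+k$ and $\Omega=\Omega_N$, and let $\Gamma$ be the circle $|\lambda|=1+1/N$. Write $b(y,x)=y^TGx$. For $w\in\mathbb C$ define $x^w\in\PP_m^d$ by
$$b(y,x^w)=y(w)\quad{\rm for~all}~y\in\PP_{dm}.$$
Put $K_i(z,w)=x^w_i(z)$ and $K(z,w)=\max_i|K_i(z,w)|$. The coefficients of the polynomials $K_i(z,w)$ are the entries of $G^{-1}$. In particular $K_i(z,\cdot)\in\PP_{dm}$, and $b(K_i(z,\cdot),x)=x_i(z)$ for all $x\in\PP_m^d$. By (\ref{eqpars}) it suffices to prove that
$$\beta:=\max_{z,w\in\Omega}K(z,w)\lesssim1.$$

{\em Step 1: the weight.} The identity $\partial_{ij}G^{-1}=-G^{-1}(\partial_{ij}G)G^{-1}$ gives
$$K_{i'}(z,\lambda)K_i(\lambda,w)=-\sum_{j=0}^{N-2}\lambda^j\,\partial_{ij}K_{i'}(z,w).$$
Apply Lemma \ref{lerat} to the $dN^2$ functions $K_i(z,w)$ for $z,w\in\Omega$. It is likely that $|t_{ij}|\lesssim1$ and
\begin{equation}\label{eqsuper}
K(z,\lambda)K(\lambda,w)\lesssim K(z,w)\quad{\rm for~all}~z,w\in\Omega,~|\lambda|\le1+1/N.
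\end{equation}
We assume these bounds, and the rest of the proof is deterministic.

For $z\in\Omega$ put $\mu(z)=\max_{w\in\Omega}K(z,w)$. This is positive because $K_1(z,\cdot)$ is a nonzero polynomial of degree less than $N$. In (\ref{eqsuper}) take $\lambda\in\Omega$ and maximize over $w$. After renaming the variables we obtain
\begin{equation}\label{eqmu}
K(z,w)\mu(w)\lesssim\mu(z)\quad{\rm for~all}~z,w\in\Omega.
\end{equation}

{\em Step 2: weighted norms.} Equip $\PP_{dm}$ and $\PP_m$ with the norms
$$\|y\|_Y^2=\sum_{z\in\Omega}|y(z)|^2\mu(z)^2,\qquad \|x\|_X^2=\sum_{z\in\Omega}|x(z)|^2\mu(z)^{-2},$$
and equip $\PP_m^d$ with the orthogonal sum of the latter norms. Let $B$ be the matrix of the bilinear form $b$ in orthonormal bases for these norms.

For $f\in\PP_N$ we have $L_i(f)=\sum_{z\in\Omega}g_i(z)f(z)$, where $g_i(z)=N^{-1}\sum_jt_{ij}z^{-j}$. Since $|g_i(z)|\lesssim1$, the Cauchy--Schwarz inequality gives $\|B\|\lesssim1$. Furthermore $\mu(w)y(w)=b(y,\mu(w)x^w)$ for $w\in\Omega$, and $\|\mu(w)x^w\|_X\lesssim1$ by (\ref{eqmu}). Hence $\|B^{-1}\|\lesssim1$.

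Let $e_Y(\lambda)$ and $e_X(\lambda)$ be the norms of the functional of evaluation at $\lambda$ on the normed spaces $\PP_{dm}$ and $\PP_m$, respectively. Since $\|B\|\lesssim1$, the two reproducing identities above give
$$e_Y(\lambda)\lesssim\max_{z\in\Omega}\frac{K(z,\lambda)}{\mu(z)},\qquad e_X(\lambda)\lesssim\max_{w\in\Omega}K(\lambda,w)\mu(w).$$
Multiply these bounds and apply (\ref{eqsuper}) and then (\ref{eqmu}). We obtain
\begin{equation}\label{eqee}
e_X(\lambda)e_Y(\lambda)\lesssim1\quad{\rm for}~\lambda\in\Gamma.
\end{equation}

{\em Step 3: a nearly constant ratio.} Write $R(\lambda)=(e_Y(\lambda)/e_X(\lambda)^d)^{1/(d+1)}$. We claim that
\begin{equation}\label{eqratio}
R(\lambda)\lesssim R(\lambda')\quad{\rm for~all}~\lambda,\lambda'\in\Gamma.
\end{equation}

Let $Z_Y$ be multiplication by $z$ followed by the orthogonal projection onto $\PP_{dm}$, in the space of functions on $\Omega$ with the norm $\|\cdot\|_Y$. This operator is a contraction on $\PP_{dm}$. It has the form $Z_Yy=zy-\lc(y)\phi$, where $\lc(y)$ is the coefficient of $z^{dm-1}$ in $y$, and $\phi$ is a monic polynomial of degree $dm$. Thus $Z_Y$ has a companion matrix, and its characteristic polynomial is $\phi$.

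If $y=(\lambda I-Z_Y)u$, then $y(\lambda)=\phi(\lambda)\lc(u)$. For $\lambda\in\Gamma$ all singular values of $\lambda I-Z_Y$ lie between $1/N$ and $3$. Therefore
\begin{equation}\label{eqeval}
\tfrac13\|\lc\|\,|\phi(\lambda)|\le e_Y(\lambda)\le N\|\lc\|\,|\phi(\lambda)|,
\end{equation}
where the norm $\|\lc\|$ of the functional does not depend on $\lambda$. In the same way define a contraction $Z_X$ on $\PP_m$, with a characteristic polynomial $\psi$ of degree $m$. The analogue of (\ref{eqeval}) holds for $e_X$ and $\psi$.

Work in the orthonormal bases, and write $Z'=\diag(Z_X,\dots,Z_X)$ and $\Delta=Z_Y^TB-BZ'$. By (\ref{eqg}), $b(Z_Yy,x)=b(y,Z'x)$ for $y\in\PP_{dm-1}$ and $x\in\PP_{m-1}^d$. These subspaces have codimensions $1$ and $d$, and so $\rank(\Delta)\le d+1$. Also $\|\Delta\|\le2\|B\|$. Take determinants in $(\lambda I-Z_Y^T)B=B(\lambda I-Z')-\Delta$ to obtain
\begin{align*}
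\phi(\lambda)/\psi(\lambda)^d&=\det\big(I-(\lambda I-Z')^{-1}B^{-1}\Delta\big),\\
\psi(\lambda)^d/\phi(\lambda)&=\det\big(I+B^{-1}(\lambda I-Z_Y^T)^{-1}\Delta\big).
\end{align*}
On $\Gamma$ both determinants have moduli at most $(1+2N\kappa(B))^{d+1}$. Together with (\ref{eqeval}) and its analogue, this gives $R(\lambda)/R(\lambda')\le3N(1+2N\kappa(B))^2$, which proves (\ref{eqratio}).

{\em Step 4: comparison of two points.} Let $\beta=|K_i(z_0,w_0)|$ for $z_0,w_0\in\Omega$.

The polynomial $y=K_i(z_0,\cdot)$ satisfies $|y(w_0)|=\beta$, and $\|y\|_Y\lesssim\mu(z_0)=\beta$ by (\ref{eqmu}). By the maximum principle, $e_Y(\lambda)\gtrsim1$ for some $\lambda\in\Gamma$. Then (\ref{eqee}) gives $R(\lambda)\gtrsim e_Y(\lambda)\gtrsim1$.

The polynomial $x=K_i(\cdot,w_0)$ satisfies $|x(z_0)|=\beta$, and $\|x\|_X\le\sqrt N$ by the definition of $\mu$. Hence $e_X(\lambda')\gtrsim\beta$ for some $\lambda'\in\Gamma$. Then (\ref{eqee}) gives $R(\lambda')\lesssim1/e_X(\lambda')\lesssim1/\beta$.

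Now (\ref{eqratio}) implies that $\beta\lesssim1$.
\end{proof}

\section{The smallest singular value of a randomized product}\label{sprod}

The next two lemmas explain the value of $m$ in (\ref{eqpar}). A null vector of $H^T$ can have degree $n-1$. Nevertheless its convolution matrix dominates that of a polynomial of degree less than $h$. Conversely, every nonzero real polynomial of degree less than $h$ is a factor of a null vector, with little cancellation in the product.

In both lemmas we assume that
\begin{equation}\label{eqgood}
h~{\rm is~an~integer},\qquad \max_{i,j}|t_{ij}|\lesssim1,\qquad\|G^{-1}\|\lesssim1.
\end{equation}

\begin{lemma}\label{ledown}
Assume (\ref{eqgood}) and let $H^Ty=0$. Then there is $q\in\PP_h$ such that $\|q\|\gtrsim\|y\|$ and $\|qx\|\lesssim\|yx\|$ for all $x\in\PP_k$.
\end{lemma}

\begin{proof}
Choose $z_0$ with $|z_0|=1$ and $|y(z_0)|\ge\|y\|$. Define $\xi\in\PP_m^d$ by the equations $\sum_iL_i(f\xi_i)=f(z_0)$ for all $f\in\PP_{dm}$. Then $\|\xi\|\lesssim1$. The polynomials $Q_i=(z-z_0)\xi_i$ have degrees at most $m$ and satisfy
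\begin{equation}\label{eqq}
\sum_iL_i(fQ_i)=0\quad{\rm for~all}~f\in\PP_{dm-1}.
\end{equation}
Define a linear map $\Psi$ on polynomials by
$$(\Psi f)(z)=\sum_{i=1}^dL_i\Big(\frac{f(z)Q_i(\zeta)-f(\zeta)Q_i(z)}{\zeta-z}\Big),$$
where $L_i$ acts in the variable $\zeta$. The fraction is a polynomial in $z$ and $\zeta$. For $f\in\PP_{n+k}$, each of its coefficients is a signed sum of $O(n)$ products of a coefficient of $f$ and a coefficient of $Q_i$. Hence $\|\Psi f\|\lesssim\|f\|$ on $\PP_{n+k}$. Put $q=\Psi y$.

For $f=y$ the fraction equals
$$y(\zeta)\frac{Q_i(\zeta)-Q_i(z)}{\zeta-z}-Q_i(\zeta)\frac{y(\zeta)-y(z)}{\zeta-z}.$$
Let $j\ge h$. In the first divided difference, the coefficient of $z^j$ has degree at most $m-1-j\le k-1$ in $\zeta$. It contributes nothing to $q$ because $H^Ty=0$. In the second, the coefficient of $z^j$ has degree at most $n-2-j\le dm-2$, and it contributes nothing by (\ref{eqq}). Thus $q\in\PP_h$.

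Next, $q(z_0)=y(z_0)\sum_iL_i(\xi_i)=y(z_0)$, and so $\|q\|\ge\|y\|/\sqrt h$.

Finally, the definition gives $\Psi(zf)=z\Psi f-\sum_iL_i(f)Q_i$. Since $L_i(z^jy)=0$ for $j<k$, we obtain $\Psi(yx)=qx$ for all $x\in\PP_k$. Therefore $\|qx\|\lesssim\|yx\|$.
\end{proof}

\begin{lemma}\label{leup}
Assume (\ref{eqgood}), and let $q\in\PP_h$ be real with $\|q\|=1$. Then there is a real $p\in\PP_{dm+1}$ such that $\|p\|\lesssim1$, $\|qp\|\gtrsim1$, and $H^T(qp)=0$.
\end{lemma}

\begin{proof}
Choose $z_0$ with $|z_0|=1$ and $|q(z_0)|\ge1$. Define $u\in\PP_{dm}$ by
$$L_i(uf)=-L_i\Big(\frac{f-f(z_0)}{z-z_0}\Big)\quad{\rm for~all}~f\in\PP_m~{\rm and~all}~i.$$
This linear system has the matrix $G^T$, and so $\|u\|\lesssim1$. Put $\tilde p=1+(z-z_0)u$. Substituting $f=(z-z_0)g$ shows that $L_i(\tilde pg)=0$ for all $g\in\PP_{m-1}$. Since $q\PP_k\subset\PP_{m-1}$, we have $H^T(q\tilde p)=0$. Also $|q(z_0)\tilde p(z_0)|\ge1$, and so $\|q\tilde p\|\ge1/\sqrt n$. Both $H$ and $q$ are real. Hence the real or the imaginary part of the coefficient vector of $\tilde p$ serves as $p$.
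\end{proof}

\begin{theorem}\label{thprod}
Let $H$ be a random $d$-fold Toeplitz multiplier, let $1\le\rho\le l<n$, and let $\Phi$ be given by (\ref{eqpar}).

(i) For every fixed $V\in\mathbb R^{n\times\rho}$ with $V^TV=I$, it is likely that $\sigma_\rho(V^TH)\gtrsim1/\Phi$.

(ii) There is a fixed $V\in\mathbb R^{n\times\rho}$ with $V^TV=I$ for which the following is likely: the range of $V$ contains a unit vector $y$ such that $\|H^Ty\|\lesssim1/\Phi$ and $\|y-y'\|\lesssim1/\Phi$ for some real $y'$ with $H^Ty'=0$.
\end{theorem}

\begin{proof}
We first reduce to an integer $h$. For part (i), extend the blocks by further independent entries to $l+(d+1)\lceil h\rceil\le2n$ rows, and append zero rows to $V$. This leaves $V^TH$ unchanged. For part (ii), keep only the first $l+(d+1)\lfloor h\rfloor$ rows of $H$, and afterwards append zeros to $V$, $y$ and $y'$. By Fact \ref{faphi}, either operation changes $\Phi$ by a factor of at most $n^c$. If $\lfloor h\rfloor=0$, then $\Phi\le n^c$, and part (ii) holds trivially with $y'=0$. So let $h$ be a positive integer. Then (\ref{eqgood}) is likely by Theorem \ref{thg}, and it implies that $\|H^+\|\lesssim1$ by (\ref{eqhg}).

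\smallskip
(i) Write $M=H^TV$, an $l\times\rho$ matrix. By (\ref{eqform}),
\begin{equation}\label{eqcoef}
x^T(\partial_{ij}M)v~{\rm is~the~coefficient~of}~z^j~{\rm in}~yx_i,\quad{\rm where}~y=Vv.
\end{equation}

The matrix $M$ has rank $\rho$ with probability $1$. Indeed, choose the entries $t_{ij}$ so that its rank is maximal, and suppose that this rank is less than $\rho$. Then $Mv=0$ and $x^TM=0$ for some nonzero $v$ and $x$. Maximality forces $x^T(\partial_{ij}M)v=0$, since otherwise a small change of $t_{ij}$ would increase the rank. By (\ref{eqcoef}) all the products $yx_i$ vanish, which is impossible.

Write $\sigma=\sigma_\rho(M)$. Apply Lemma \ref{lerat} to the entries of $M^+=(M^TM)^{-1}M^T$. It is likely that
$$\|\partial_{ij}M^+\|\lesssim\|M^+\|_F\lesssim1/\sigma\quad{\rm for~all}~i~{\rm and}~j.$$
For $E=\partial_{ij}M$, differentiation gives (cf. \cite{GP73})
$$\partial_{ij}M^+=-M^+EM^++(M^TM)^{-1}E^T(I-MM^+).$$
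Let $u$ and $v$ be unit singular vectors, $Mv=\sigma u$ and $M^Tu=\sigma v$. For every real $\alpha$ and every $x'$ orthogonal to the range of $M$ we obtain
$$v^T(\partial_{ij}M^+)(x'-\alpha u)=\sigma^{-2}(x'+\alpha u)^TEv.$$
The vectors $x=x'+\alpha u$ form a subspace of dimension $l-\rho+1$, and on it $|x^TEv|\lesssim\sigma\|x\|$. By (\ref{eqcoef}), the unit vector $y=Vv$ satisfies $\|yx_i\|\lesssim\sigma\|x\|$ for all $i$ and all $x$ in this subspace. The matrix $\diag(C_k(y),\dots,C_k(y))$ with $d$ blocks repeats each singular value of $C_k(y)$ exactly $d$ times. The minimax property therefore gives
$$\sigma_r(C_k(y))=\sigma_\rho\big(\diag(C_k(y),\dots,C_k(y))\big)\lesssim\sigma .$$

Let $y'$ be the orthogonal projection of $y$ onto the null space of $H^T$. Since $\|H^Ty\|=\sigma$, we have $\|y-y'\|\le\|H^+\|\sigma\lesssim\sigma$. If $\|y-y'\|\ge1/2$, then $\sigma\gtrsim1\ge1/\Phi$, as claimed. Otherwise $\|y'\|\ge1/2$ and $\sigma_r(C_k(y'))\lesssim\sigma$. Lemma \ref{ledown} then gives $q\in\PP_h$ with $\|q\|\gtrsim1$ and $\sigma_r(C_k(q))\lesssim\sigma$. Part (i) of Theorem \ref{thconv} implies that $\sigma\gtrsim1/\Phi$.

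\smallskip
(ii) Here all spaces are real. Take $q$ from part (ii) of Theorem \ref{thconv}, and let $\mathbb X\subset\PP_k$ be spanned by $r-1$ leading right singular vectors of $C_k(q)$. Then
\begin{equation}\label{eqtail}
\|qx\|\lesssim\|x\|/\Phi\quad{\rm for~all}~x\in\PP_k~{\rm orthogonal~to}~\mathbb X.
\end{equation}
Let $W$ be a standard Gaussian $(dm+1)\times\rho$ matrix independent of $H$. Let the columns of $V$ be an orthonormal basis for the range of $C_{dm+1}(q)W$. This range lies in $\PP_n$ and has dimension $\rho$ with probability $1$.

Fix $H$ satisfying (\ref{eqgood}). The subspace
$$\mathbb S=\{w\in\PP_{dm+1}:~L_i(qwx)=0~{\rm for~all}~x\in\mathbb X~{\rm and~all}~i\}$$
has codimension at most $d(r-1)\le\rho-1$. It contains the polynomial $p$ of Lemma \ref{leup}. Hence the map $w\mapsto qw$ restricted to $\mathbb S$ has norm $\gamma\gtrsim1$.

Split $W=W_1+W_2$, where the columns of $W_1$ lie in $\mathbb S$ and those of $W_2$ are orthogonal to $\mathbb S$. These two matrices are independent, and $\rank(W_2)<\rho$. Choose a unit vector $v$, depending measurably on $W_2$, with $W_2v=0$. Then $w=Wv=W_1v$ is a standard Gaussian vector in $\mathbb S$. Therefore $\|qw\|\ge\gamma|g|$ for a standard Gaussian variable $g$. It is likely that $\|qw\|\gtrsim1$ and $\|w\|\lesssim1$.

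The functionals $x\mapsto L_i(qwx)$ vanish on $\mathbb X$, and (\ref{eqtail}) bounds them on its orthogonal complement. Hence $\|H^T(qw)\|\lesssim1/\Phi$. The unit vector $y=qw/\|qw\|$ lies in the range of $V$ and satisfies $\|H^Ty\|\lesssim1/\Phi$. Its distance from the null space of $H^T$ is at most $\|H^+\|\,\|H^Ty\|\lesssim1/\Phi$.

We have shown that the claimed event has probability at least $1-\delta$ over the pair $(W,H)$. By Fubini's theorem, it has at least this probability over $H$ for some fixed $W$ of full rank.
\end{proof}

\begin{remark}\label{regenp}
Let $H$ be an $n\times n$ Gaussian Toeplitz matrix. Apply the theorem to its first $k<n$ columns, with $d=1$ and $\rho=k$. Over orthogonal inputs $A$, the largest median norm of the inverse of the leading $k\times k$ block of $AH$ is $n^{\pm O(1)}\Phi((n+k)/2,k,k)$. For a dense Gaussian multiplier it is polynomial \cite[Corollary 4.1]{PQ12}.
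\end{remark}

\section{Application to low-rank approximation}\label{slra}

\subsection{Matching bounds on the error}

For an integer $s\ge0$ write $\err_s(A,H)=\|A-PA\|$, where $P$ is the orthogonal projector onto the range of $(AA^T)^sAH$. No matrix with columns in this range approximates $A$ better than $PA$ does. Our lower bounds therefore also hold after any truncation of the output to a smaller rank.

\begin{theorem}\label{thmain}
There is an absolute constant $c$ with the following property. Let $H$ be a random $d$-fold Toeplitz multiplier as in Definition \ref{defmult}, let $1\le\rho\le l=dk<n$ and $0<\delta\le1/2$, and write
$$\Phi=\Phi\Big(\frac{n+k}{d+1},k,\Big\lceil\frac\rho d\Big\rceil\Big),\qquad \eta=\min\Big\{1,\frac{(n/\delta)^c}\Phi\Big\}.$$

(i) For every fixed real matrix $A$ with $n$ columns, with probability at least $1-\delta$,
$$\err_s(A,H)\le\big((n/\delta)^c\,\Phi\big)^{1/(2s+1)}\sigma_{\rho+1}(A)\quad{\rm for~all}~s\ge0.$$

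(ii) For every $s\ge0$ there is a fixed symmetric positive definite matrix $A\in\mathbb R^{n\times n}$, with $\rho$ singular values equal to $1$ and the others equal to $\eta^{1/(2s+1)}$, such that $\err_s(A,H)\ge1/\sqrt2$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
(i) Let $V$ consist of $\rho$ leading right singular vectors of $A$, and write $A_s=(AA^T)^sA$. With probability $1$ the matrix $V^TH$ has rank $\rho$, and then
$$A_s-A_sH(V^TH)^+V^T=A_s(I-VV^T)\big(I-H(V^TH)^+V^T\big).$$
Consequently
$$\|(I-P)A_s\|\le\sigma_{\rho+1}(A)^{2s+1}\big(1+\|H\|/\sigma_\rho(V^TH)\big).$$
By part (i) of Theorem \ref{thprod}, it is likely that the last factor is at most $(n/\delta)^c\Phi$. It remains to apply the inequality $\|(I-P)A\|\le\|(I-P)A_s\|^{1/(2s+1)}$ of \cite[Theorem 9.2]{HMT11}.

(ii) If $\eta=1$, take $A=I$ and recall that $l<n$. Otherwise take $V$ from part (ii) of Theorem \ref{thprod} and put
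$$A=VV^T+\eta^{1/(2s+1)}(I-VV^T).$$
For a sufficiently large $c$, with probability at least $1-\delta$ some null vector $y'$ of $H^T$ lies within the distance $\eta/2$ of a unit vector in the range of $V$. Write $u_1=VV^Ty'$ and $u_2=(I-VV^T)y'/\eta$, so that $\|u_2\|\le1/2\le\|u_1\|$. The vector $u=u_1+u_2=A^{-(2s+1)}y'$ is orthogonal to the range of $A^{2s+1}H$. Hence
$$\err_s(A,H)\ge\frac{\|u^TA\|}{\|u\|}\ge\frac{\|u_1\|}{\|u\|}\ge\frac1{\sqrt2}.$$
\end{proof}

Let $E_s$ be the supremum of the median of $\err_s(A,H)/\sigma_{\rho+1}(A)$ over all inputs with $\sigma_{\rho+1}(A)>0$. For $\delta=1/4$ the theorem gives
\begin{equation}\label{eqes}
\frac1{\sqrt2}\,(n^{-c}\Phi)^{1/(2s+1)}\le E_s\le(n^c\Phi)^{1/(2s+1)}.
\end{equation}
The case $s=0$ is (\ref{eqmany}), which turns into (\ref{eqone}) for $d=1$.

\begin{corollary}\label{comain}
Keep the assumptions of Theorem \ref{thmain} and write $r=\lceil\rho/d\rceil$.

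(i) If $l\le(1-\epsilon)n$, then $E_0\ge n^{-c}\exp(\pi\epsilon r/4)$.

(ii) If $l\le n/2$, then $n^{-c}(n/l)^{r/2}\le E_0\le n^c(n/l)^{2r}$. In this range $E_0=n^{O(1)}$ if and only if $d=\Omega(\rho\ln(n/l)/\ln n)$.

(iii) If $l\le n/2$, then the bound $E_s\le2$ requires $s\ge\frac15r\ln(n/l)-c\ln n$, and it holds for some $s=O(r\ln(n/l)+\ln n)$.
\end{corollary}

\begin{proof}
We have $(m-k)/m=(n-l)/(n+k)$. Also $m/k=(n+k)/(l+k)$ lies between $(n+l)/(2l)\ge\sqrt{n/l}$ and $n/l$. Combine part (i) of Fact \ref{faphi} with (\ref{eqes}).
\end{proof}

\begin{remark}\label{recirc}
Let $H$ consist of the first $l$ columns of a nonsingular real $n\times n$ circulant matrix $C$. Then the lower bound holds with the larger order $n$ in place of $(n+l)/2$, up to the factor $\kappa(C)$. Indeed, apply part (ii) of Theorem \ref{thconv} with $(m,k,r)=(n,l,\rho)$. Let the range of $V$ contain all real polynomials in $\PP_n$ that vanish on $\Omega_n$ outside the exceptional points. The vector $y'=C^{-T}(z^lq)$ is a null vector of $H^T$. On $\Omega_n$ its values are those of $z^lq$ divided by eigenvalues of $C$. Hence its distance from the range of $V$ is at most $\kappa(C)n^c\|y'\|/\Phi(n,l,\rho)$, and the proof of part (ii) of Theorem \ref{thmain} applies.
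\end{remark}

\subsection{An explicit input for all multipliers with Toeplitz blocks}

The next theorem does not attain the rate $\Phi$, and it bounds a singular value of the product rather than the approximation error. In exchange it assumes nothing about the entries of the multiplier. The input is the ideal periodic low-pass filter, and the proof follows the displacement argument of \cite{BT17}.

\begin{theorem}\label{thall}
Let $\rho$ be odd, let $\rho\le l=dk<n$, and suppose that
$$j=\Big\lfloor\frac{\rho\,(1-\sqrt{l/n})}{d+1}\Big\rfloor-1\ge0.$$
Let $A$ be the real orthogonal projector onto the span of the $\rho$ Fourier vectors of dimension $n$ with the frequencies $2\pi a/n$ for integers $|a|<\rho/2$. Then
$$\sigma_\rho(AH)\le(l/n)^{j/2}\|H\|$$
for every matrix $H=(T_1~|~\dots~|~T_d)$ with $n\times k$ Toeplitz blocks.
\end{theorem}

\begin{proof}
Let $Z_n$ be the cyclic down-shift matrix of order $n$, and write $Z=\diag(Z_k,\dots,Z_k)$. The matrix $Z_nH-HZ$ vanishes outside its first row and the last columns of its blocks. Its rank is therefore at most $d+1$.

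Pass to orthonormal eigenbases of $Z_n$ and $Z$, and delete the $n-\rho$ rows annihilated by $A$. Then $AH$ turns into a $\rho\times l$ matrix. Its rows are indexed by eigenvalues of $Z_n$ whose arguments have moduli less than $\theta=\pi\rho/n$, and its columns are indexed by the eigenvalues of $Z$.

Write $\lambda=\sqrt{n/l}$. At most $d(\lambda\rho k/n+1)=\rho\sqrt{l/n}+d$ columns belong to eigenvalues with arguments of modulus less than $\lambda\theta$. Let $M$ consist of the other columns. Then $\Delta=D_1M-MD_2$ has rank at most $d+1$, where $D_1$ and $D_2$ are the diagonal matrices of the respective eigenvalues.

Put $f=(z-1)^j$ and $g=(z+1)^j$, and expand
$$\frac{f(z)g(w)-g(z)f(w)}{z-w}=\sum_{i<j}z^ip_i(w).$$
Then $f(D_1)Mg(D_2)-g(D_1)Mf(D_2)=\sum_{i<j}D_1^i\Delta p_i(D_2)$. Hence $M$ differs from a matrix of rank at most $j(d+1)$ by the matrix $g(D_1)^{-1}f(D_1)Mg(D_2)f(D_2)^{-1}$. The norm of the latter is at most
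$$\big(\tan(\theta/2)\cot(\lambda\theta/2)\big)^j\|H\|\le\lambda^{-j}\|H\|.$$
(If $\lambda\theta>\pi$, then $M$ has no columns.) Finally, $\rho\sqrt{l/n}+d+j(d+1)\le\rho-1$.
\end{proof}

For example, let $n=4096$, $\rho=33$ and $l=40$. Then $\sigma_{33}(A)=1$, whereas $\sigma_{33}(AH)<10^{-13}\|H\|$ for every Toeplitz matrix $H$. In contrast, a dense Gaussian multiplier is likely to preserve the numerical rank \cite[Theorem 5.2]{PQ12}.

\section{Conclusions}\label{sconcl}

For Toeplitz multipliers with independent entries having bounded densities and second moments, we have determined the worst-case error of low-rank approximation up to a polynomial factor, for all ranks and all amounts of oversampling. The loss equals, up to that factor, the largest ratio $\sigma_1/\sigma_\rho$ of an $l$-column convolution matrix of a polynomial with about $(n-l)/2$ coefficients. Oversampling only decreases the base of the exponential. Independent blocks and the power transform decrease the exponent, at the price of more random parameters or more passes over the input.

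Two questions remain. First, we do not know whether the sharp law holds for entries $\pm1$, because Lemma \ref{lerat} needs densities. Second, we do not know whether a Toeplitz multiplier with suitably dependent entries can attain a smaller exponential rate than $\Phi$.

\bigskip

{\bf {\LARGE {Appendix}}}
\appendix

\section{Products of distances between roots of unity}\label{sapp}

We prove Lemma \ref{leroots}. Partition the unit circle into $m$ equal arcs, called {\em cells}, centered at the points of $\Omega_m$. Call a measurable function $\nu$ on the circle {\em admissible} if $0\le\nu\le m$ and its mean is $k$. Its {\em potential}
$$v(z)=-\frac1{2\pi}\int_{-\pi}^{\pi}\ln|z-e^{i\theta}|\,\nu(e^{i\theta})\,d\theta$$
is continuous on the closed unit disc.

Suppose that $g$ is analytic in the open disc, $0<\re g<m$, and $g(0)=k$. Then $\re g$ is the Poisson integral of its boundary values $\nu$, which are admissible. Comparing power series shows that in the disc
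\begin{equation}\label{eqpot}
v=\re F,\qquad F(z)=\frac12\int_0^z\frac{g(\zeta)-k}\zeta\,d\zeta .
\end{equation}

\begin{lemma}\label{leround}
For every admissible $\nu$ there is a set $J\subset\Omega_m$ of $k$ points with the following properties. It contains the centers of all cells on which $\nu=m$ almost everywhere, and no center of a cell on which $\nu=0$ almost everywhere. Furthermore
$$\ln\Pi_J(\zeta)=-v(\xi)+O(\ln m)$$
for all $\zeta\in\Omega_m$ and all $\xi$ in the closed cell of $\zeta$.
\end{lemma}

\begin{proof}
Number the cells consecutively, and let $\nu_j\in[0,1]$ be the mass of the $j$th cell under $\nu\,d\theta/(2\pi)$. Put its center into $J$ if and only if $\lfloor\nu_1+\dots+\nu_j\rfloor>\lfloor\nu_1+\dots+\nu_{j-1}\rfloor$. This gives $|J|=k$ and the claims about the centers.

The difference between the counting measure of $J$ and the measure $\nu\,d\theta/(2\pi)$ has total mass $0$, and its distribution function is bounded by $2$ in modulus. The function $f_\xi(z)=\ln\max\{|z-\xi|,1/m\}$ has total variation $2\ln(2m)$ on the circle. Integration by parts gives
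$$\sum_{z\in J}f_\zeta(z)=\frac1{2\pi}\int f_\zeta\,\nu\,d\theta+O(\ln m).$$
The left-hand side differs from $\ln\Pi_J(\zeta)$ by at most $\ln m$. Replacing $f_\zeta$ by $f_\xi$ is a rotation by an angle at most $\pi/m$. Since $\nu\le m$, it changes the integral by $O(\ln m)$. Removing the truncation from $f_\xi$ changes the integral by $O(1)$.
\end{proof}

Next we construct the extremal function for an arc. Write $a=\pi k/(2m)$ and $b=\pi r/(2m)$, so that $0<b\le a<\pi/2$, and put
$$w(z)=\frac1{\cos^2a}\Big(\sin^2a+\frac{4z\sin^2b}{(1-z)^2}\Big),\qquad g_*(z)=\frac{2m}\pi\arctan\sqrt{w(z)}.$$
The function $4z/(1-z)^2$ maps the disc conformally onto $\mathbb C\setminus(-\infty,-1]$. Hence $\sqrt w$ maps it conformally onto the right half-plane with a possibly empty segment $(0,\gamma]$ removed, where $\gamma<\tan a$. Therefore $g_*$ maps the disc conformally onto the strip $0<\re g<m$ with a possibly empty real segment $(0,\gamma']$ removed, where $\gamma'<k=g_*(0)$. This domain is starlike with respect to $k$. Let $\nu_*$, $v_*$ and $F_*$ correspond to $g_*$ as in (\ref{eqpot}).

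\begin{lemma}\label{learc}
We have $\nu_*=m$ on the arc $I_*=\{e^{i\theta}:|\theta|<\pi r/m\}$. At almost every other point of the circle, either $\nu_*=0$ or $v_*=v_*(-1)$. On the closed disc $v_*(-1)\le v_*\le v_*(1)$, and
$$v_*(1)-v_*(-1)=\ln\Phi.$$
\end{lemma}

\begin{proof}
On the circle,
$$w(e^{i\theta})=\frac1{\cos^2a}\Big(\sin^2a-\frac{\sin^2b}{\sin^2(\theta/2)}\Big).$$
This function is even in $\theta$, increases on $(0,\pi]$, and equals $-1$ at $\theta=2b=\pi r/m$. The function $g_*$ extends continuously to the circle except at the points $e^{\pm2ib}$. Where $w<-1$ we have $\re g_*=m$, where $-1<w\le0$ we have $\re g_*=0$, and where $w\ge0$ we have $\im g_*=0$.

By (\ref{eqpot}), $\frac d{d\theta}v_*(e^{i\theta})=-\frac12\im g_*(e^{i\theta})$ for $\theta\ne\pm2b$. Since $g_*$ maps the upper half of the disc into the upper half-plane, the even function $v_*(e^{i\theta})$ does not increase on $[0,\pi]$. It is constant on the arc where $w\ge0$, and this arc contains $-1$. Together with the maximum principle, this proves all claims but the last.

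In (\ref{eqpot}) integrate along $[-1,1]$ and substitute $u=4\zeta/(1-\zeta)^2$. We obtain
$$v_*(1)-v_*(-1)=\frac m\pi\int_{-1}^\infty\Big(\arctan\frac{\sqrt{\sin^2a+u\sin^2b}}{\cos a}-a\Big)\frac{du}{u\sqrt{1+u}}.$$
The integrand vanishes for $b=0$. For $0<b<a$ its derivative in $b$ is positive, and the integral of this derivative is
\begin{align*}
&\int_{-1}^\infty\frac{\cos a\,\sin b\,\cos b\;du}{(1+u\sin^2b)\sqrt{(1+u)(\sin^2a+u\sin^2b)}}\\
&\qquad=\int_0^1\frac{2\cos a\,\cos b\;dx}{\cos^2b-x^2\cos^2a}=2\artanh\frac{\cos a}{\cos b},
\end{align*}
where $x^2=(1+u)\sin^2b/(\sin^2a+u\sin^2b)$. By Tonelli's theorem,
$$v_*(1)-v_*(-1)=\frac{2m}\pi\int_0^b\artanh\frac{\cos a}{\cos\beta}\,d\beta.$$
The substitution $\beta=\pi\tau/(2m)$ turns the right-hand side into (\ref{eqphi2}).
\end{proof}

To pass from an arc to any union of cells, we use the following classical result.

\begin{theorem}\label{thsuf} \cite{S70}.
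Let $F$ and $F_*$ be analytic in the unit disc, with $F(0)=F_*(0)=0$. Suppose that $zF_*'(z)$ maps the disc conformally onto a domain that is starlike with respect to $0$, and that all values of $zF'(z)$ lie in this domain. Then all values of $F$ lie in the image of the disc under $F_*$.
\end{theorem}

\begin{proof}[Proof of Lemma \ref{leroots}]
(i) Let $U$ be the union of the cells of the points of $S$, and put
$$\chi_U(z)=\frac1{2\pi}\int_U\frac{e^{i\theta}+z}{e^{i\theta}-z}\,d\theta.$$
This function maps the disc into the strip $0<\re\chi<1$, and $\chi_U(0)=r/m$. At the interior points of $U$ it has finite limits with real part $1$. The function $\chi_{I_*}$, defined in the same way, maps the disc conformally onto this strip. It maps $0$ to $r/m$ and the open arc $I_*$ onto the line $\re\chi=1$.

Hence $g=g_*\circ\chi_{I_*}^{-1}\circ\chi_U$ is analytic in the disc, takes its values in the image of $g_*$, and satisfies $g(0)=k$. The boundary values $\nu$ of its real part are admissible and equal $m$ at the interior points of $U$. Theorem \ref{thsuf} applies to the functions $F$ and $F_*$ of (\ref{eqpot}), because $zF'=(g-k)/2$ and $zF_*'=(g_*-k)/2$. By Lemma \ref{learc} and continuity, any two values of the potential $v$ on the closed disc differ by at most $\ln\Phi$. Lemma \ref{leround} now gives the required set $J$.

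(ii) Here the cells of the points of $S$ make up the arc $I_*$. Apply Lemma \ref{leround} to $\nu_*$. Then $S\subset J$ and $\ln\Pi_J(1)=-v_*(1)+O(\ln m)$. If $\zeta\in J\setminus S$, then $\nu_*$ does not vanish almost everywhere on the cell of $\zeta$. By Lemma \ref{learc} this cell contains a point at which $v_*=v_*(-1)$. Therefore
$$\ln\Pi_J(\zeta)-\ln\Pi_J(1)=v_*(1)-v_*(-1)+O(\ln m)=\ln\Phi+O(\ln m).$$
\end{proof}

\end{document}
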